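\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\bb{A}} \newcommand{\bH}{\bb{H}} \newcommand{\bI}{\bb{I}}
\newcommand{\bK}{\bb{K}} \newcommand{\bP}{\bb{P}} \newcommand{\bR}{\bb{R}}
\newcommand{\bS}{\bb{S}} \newcommand{\bn}{\bb{n}} \newcommand{\bp}{\bb{p}}
\newcommand{\bt}{\bb{t}} \newcommand{\bu}{\bb{u}} \newcommand{\bw}{\bb{w}}
\newcommand{\bx}{\bb{x}} \newcommand{\by}{\bb{y}}
\newcommand{\bth}{\bb{\theta}} \newcommand{\bxi}{\bb{\xi}}
\newcommand{\btau}{\bb{\tau}} \newcommand{\bchi}{\bb{\chi}}
\newcommand{\bpsi}{\bb{\psi}}
\newcommand{\tw}{\widetilde{\bw}} \newcommand{\tpsi}{\widetilde{\bpsi}}
\newcommand{\cB}{\bb{\mathcal{B}}} \newcommand{\cD}{\bb{\mathcal{D}}}
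\newcommand{\cG}{\bb{\mathcal{G}}} \newcommand{\cP}{\bb{\mathcal{P}}}
\newcommand{\One}{\mathds{1}} \newcommand{\Zero}{\bb{0}}
\newcommand{\E}{\mathbb{E}} \newcommand{\R}{\mathbb{R}} \newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathrm{Tr}} \newcommand{\jj}{\mathrm{j}} \newcommand{\Tb}{\bar T}

\begin{document}
\title{Diffusion LMS with Long Communication Delays: Resonances and Steady-State Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delays in the combination step of the diffusion Least-Mean-Square (LMS) strategy have been observed to lower the steady-state mean-square deviation (MSD) at a given step-size $\mu$. How far can they lower it, and which delays do so? We answer this question for a fixed strongly connected network with undelayed self-loops, independent data and small step-sizes, uniformly over all constant link delays. We approximate the MSD, with an error bound, by a sum over a lattice of resonances. Its order is determined by the integer relations between the travel times around the cycles of the network. On a bidirectional network with at least $r$ edges, the smallest MSD attainable with $r$ distinct nonzero delay values has order $\mu^{3/2}$ for $r=1$, $\mu^2\log(1/\mu)$ for $r=2$, and $\mu^2$ for $r\geq3$. Long random delays attain these orders. If such a network has at least three edges, lengthening equal delays by random amounts can reduce the MSD by an unbounded factor, at asymptotically the same convergence rate in the mean.
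\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iffusion} strategies let the nodes of a network estimate a common parameter vector from streaming data by alternating local updates with neighborhood averaging~\cite{cattivelli}. Their steady-state behavior over ideal links is well understood. To first order, all nodes have the same MSD, which is proportional to the step-size $\mu$ and depends on the topology only through the Perron vector of the combination matrix~\cite{sayed,chen}.

Hua \emph{et al.}~\cite{hua} studied diffusion LMS with a constant delay on each link. They proved that the usual step-size condition still ensures stability in the mean, and approximated the MSD by a series of matrices whose size grows with the largest delay. In their simulations, the delayed network is slower than the ideal one but reaches a lower MSD, and a larger step-size trades this gain for speed. Their series does not show how large the gain can be, or for which delays the trade is free.

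Related effects are known in other models. Fixed delays can be represented by relay nodes~\cite{tsianos}. Jeong \emph{et al.}~\cite{jeong} recently proved that delays slow the collective motion of a deterministic network by a factor of one plus a weighted sum of the delays, provided a small parameter is below a threshold chosen for the delay bound. Exact variances are available for scalar equations with one delay~\cite{kuchler} and for some noisy consensus networks with uniform delays~\cite{hunt}. Resonances between two long delays were studied for chaotic networks and noisy oscillators in~\cite{jimenez}. We know of no result that gives the MSD, or its order, uniformly over the delays of a general network.

In this work we derive such a result. The network and its weights are fixed, and the delays may be arbitrarily large compared with $1/\mu$. Theorem~\ref{th:msd} approximates the MSD by a lattice sum. The term at the origin is the classical MSD divided by one plus the average delay, as the slowdown suggests, but the other terms can dominate it. Theorem~\ref{th:order} gives the order of the MSD for every delay pattern. Theorem~\ref{th:limits} finds the best order attainable with $r$ delay values on bidirectional networks, and the exact asymptotic MSD for random delays when $r\geq3$. The threshold $r=3$ is that of P\'olya's theorem on random walks~\cite{polya}.

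The proofs use four known ideas: viewing several delays as a line on a torus~\cite{avellar}, perturbing a transition matrix by phases on the cycles of its graph~\cite{kotani}, treating multiplicative noise as a white input to the mean system~\cite{bamieh}, and counting lattice points by successive minima~\cite{cassels,henk}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:examples} compares equal and unequal delays. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendices.

\medskip
\noindent\emph{Notations:} Vectors and matrices are in boldface, $\One$ is the all-ones vector, $\otimes$ is the Kronecker product, $(\cdot)^{\mathsf H}$ is the conjugate transpose, and $\jj^2=-1$. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbb B_\delta$ for the closed ball of radius $\delta$ about the origin. The relation $a\asymp b$ means $cb\leq a\leq Cb$. The positive constants $c$, $C$, $\mu_0$, $\mu_1$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the network, the step-size ratios and the data distributions. \emph{They never depend on $\mu$ or on the delays.}

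\section{Data model and diffusion strategy}\label{sec:model}

Each of $N\geq2$ nodes observes
\begin{equation}
d_{k,i}=\bx_{k,i}^\top\bw^*+v_{k,i},\qquad i\geq0,
\end{equation}
where $\bw^*\in\R^M$ is unknown. Starting from deterministic initial values, the nodes run the delayed adapt-then-combine strategy of~\cite{hua}:
\begin{subequations}\label{eq:alg}
\begin{align}
\bpsi_{k,i}&=\bw_{k,i-1}+\mu\gamma_k\bx_{k,i}(d_{k,i}-\bx_{k,i}^\top\bw_{k,i-1}),\\
\bw_{k,i}&=\sum_{\ell=1}^N a_{\ell k}\bpsi_{\ell,i-\tau_{\ell k}}.
\end{align}
\end{subequations}
The step-size ratios $\gamma_k>0$ and the left-stochastic matrix $\bA=[a_{\ell k}]$ are fixed. The \emph{links} are the pairs in $\mathcal E=\{(\ell,k):a_{\ell k}>0\}$, including self-loops. A \emph{delay pattern} is a vector $\btau=(\tau_{\ell k})$ of nonnegative integers indexed by $\mathcal E$, with $\tau_{kk}=0$. Its largest entry is $\Gamma$. The network is \emph{bidirectional} if the reverse of every link is a link. An \emph{edge} is then a pair of opposite links between distinct nodes.

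\section{Performance analysis}\label{sec:analysis}

The following assumptions hold throughout. We also take $0<\mu\leq\mu_0$, where $\mu_0\leq1/2$ is sufficiently small.

\begin{assumption}[Independent data]
The variables $\bx_{k,i}$ and $v_{k,i}$ are mutually independent and have zero mean, and their laws do not depend on $i$. Moreover, $\E\|\bx_{k,i}\|^4<\infty$, $\bR_k\triangleq\E\bx_{k,i}\bx_{k,i}^\top>0$, and $0<\sigma_{v,k}^2\triangleq\E v_{k,i}^2<\infty$.
\end{assumption}

\begin{assumption}[Connected network]
The graph is strongly connected and $a_{kk}>0$ for all $k$.
\end{assumption}

Let $\bp$ be the positive vector with $\bA\bp=\bp$ and $\One^\top\bp=1$, and set
\begin{equation}
\bH\triangleq\sum_k p_k\gamma_k\bR_k,\qquad
\bS_k\triangleq\gamma_k^2\sigma_{v,k}^2\bR_k,\qquad
\bS\triangleq\sum_k p_k^2\bS_k .
\end{equation}

\subsection{Error Recursion}

The errors $\tw_{k,i}\triangleq\bw^*-\bw_{k,i}$ and $\tpsi_{k,i}\triangleq\bw^*-\bpsi_{k,i}$ satisfy, for $i\geq\Gamma$,
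\begin{align}
\tw_{k,i}&=\sum_\ell a_{\ell k}\big[(\bI-\mu\gamma_\ell\bR_\ell)\tw_{\ell,i-1-\tau_{\ell k}}+\mu\bb{s}_{\ell,i-\tau_{\ell k}}\big],\label{eq:rec}\\
\bb{s}_{k,i}&\triangleq\gamma_k(\bR_k-\bx_{k,i}\bx_{k,i}^\top)\tw_{k,i-1}-\gamma_k\bx_{k,i}v_{k,i}.\label{eq:s}
\end{align}
To treat all delay patterns at once, we give each link its own phase. For $\bth\in\R^{\mathcal E}$, define
\begin{gather}
[\bP(\bth)]_{k\ell}\triangleq a_{\ell k}e^{-2\pi\jj\theta_{\ell k}},\qquad
\cP(\bth)\triangleq\bP(\bth)\otimes\bI_M,\qquad
\cD\triangleq\mathrm{bdiag}\{\bI-\mu\gamma_k\bR_k\}_{k=1}^N,\\
\cG_\mu(\bth)\triangleq(\bI-\cP(\bth)\cD)^{-1}\cP(\bth).
\end{gather}
The response of~\eqref{eq:rec} at frequency $\omega$ is $\mu e^{2\pi\jj\omega}\cG_\mu(\omega(\One+\btau))$. For $\bb f\in\R^N$, let $[\nabla\bb f]_{\ell k}\triangleq f_\ell-f_k$. Then
\begin{equation}\label{eq:gauge}
\bP(\bth+\nabla\bb f)=\bb U\bP(\bth)\bb U^{\mathsf H},\qquad \bb U=\mathrm{diag}\{e^{2\pi\jj f_k}\}.
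\end{equation}

We need a linear form $m$ and a quadratic form $q$, both determined by $\bA$ alone:
\begin{equation}\label{eq:mq}
m(\bth)\triangleq\sum_{(\ell,k)\in\mathcal E}p_ka_{\ell k}\theta_{\ell k},\qquad
q(\bth)\triangleq2\pi^2\sum_{(\ell,k)\in\mathcal E}p_ka_{\ell k}\widehat\theta_{\ell k}^{\,2}.
\end{equation}
Here $\widehat\bth\triangleq\bth-m(\bth)\One+\nabla\bb f$, where $\bb f$ is chosen so that
\begin{equation}\label{eq:center}
\sum_\ell a_{\ell k}\widehat\theta_{\ell k}=0\quad\text{for all }k,\qquad \bp^\top\bb f=0 .
\end{equation}
These equations prescribe $(\bI-\bA^\top)\bb f$ to be a vector orthogonal to $\bp$. They therefore have a unique solution, which is linear in $\bth$. Adding a gradient to $\bth$ changes neither $m$ nor $q$, and adding a multiple of $\One$ does not change $q$.

Fix $N-1$ links that form a spanning tree when directions are ignored. Let $\beta\triangleq|\mathcal E|-N+1$, and identify $\R^\beta$ with the vectors of $\R^{\mathcal E}$ that vanish on these links. For each $\bth$ there is a unique $\bth^\circ\in\R^\beta$ that differs from $\bth$ by a gradient. Its entries are the signed sums of $\bth$ around the fundamental cycles. The linear map $\bth\mapsto\bth^\circ$ preserves integrality, the self-loop entries, and the sums $\theta_{\ell k}+\theta_{k\ell}$ over opposite links. If $m(\bth)=q(\bth)=0$, then $\bth$ is a gradient. Hence
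\begin{equation}\label{eq:pd}
q(\bth)+m(\bth)^2\asymp\|\bth\|^2,\qquad\bth\in\R^\beta .
\end{equation}
The delays enter through the vector of cycle times and the average duration of a hop:
\begin{equation}
\bt\triangleq(\One+\btau)^\circ\in\Z^\beta,\qquad
\Tb\triangleq m(\bt)=1+\sum_{(\ell,k)\in\mathcal E}p_ka_{\ell k}\tau_{\ell k}.
\end{equation}
We have $\|\bt\|\asymp\Tb\asymp1+\Gamma$, and the self-loop entries of $\bt$ are equal to one.

\begin{lemma}\label{lem:res}
Let $\mu\in[0,\mu_0]$ and $\bth\in[-\frac12,\frac12]^\beta$ be not both zero. Put
\begin{equation}
\Delta\triangleq\mu+|m(\bth)|+\|\bth\|^2,\qquad
\bK\triangleq\mu\bH+\big(q(\bth)+2\pi\jj\,m(\bth)\big)\bI .
\end{equation}
Then $\|\bK^{-1}\|\asymp1/\Delta$, the matrix $\cG_\mu(\bth)$ exists, and its $M\times M$ blocks satisfy
\begin{equation}\label{eq:res}
[\cG_\mu(\bth)]_{k\ell}=p_\ell\bK^{-1}+O(\Delta^{-1/2}).
\end{equation}
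\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:res}.
\end{IEEEproof}

\subsection{Mean-error Behavior}

As in~\cite{hua}, stack the errors of all nodes into the extended vector $\tw_i^e\triangleq\mathrm{col}\{\tw_i,\tpsi_i,\dots,\tpsi_{i-\Gamma+1}\}$. Taking expectations in~\eqref{eq:alg} gives a recursion $\E\tw_i^e=\cB\,\E\tw_{i-1}^e$. It is shown in~\cite[Lemma~1 and Theorem~1]{hua} that $\rho(\cB)<1$ if $\mu\gamma_k<2/\lambda_{\max}(\bR_k)$ for all $k$. To compare delay patterns at equal speed, we need the rate itself, uniformly in the delays.

\begin{theorem}[Convergence rate in the mean]\label{th:rate}
As $\mu\to0$, uniformly over all delay patterns,
\begin{equation}
-\log\rho(\cB)=(1+o(1))\,\frac{\mu\,\lambda_{\min}(\bH)}{\Tb}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:rate}.
\end{IEEEproof}

\subsection{Variance Relation}

Fix a node $k$. Its steady-state MSD is $\zeta_k=\zeta_k(\btau,\mu)\triangleq\lim_{i\to\infty}\E\|\tw_{k,i}\|^2$. Define
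\begin{equation}\label{eq:F}
F_\mu(\bth)\triangleq\sum_\ell\tr\big([\cG_\mu(\bth)]_{k\ell}\,\bS_\ell\,[\cG_\mu(\bth)]_{k\ell}^{\mathsf H}\big),\qquad
J\triangleq\int_{-1/2}^{1/2}F_\mu(\omega\bt)\,d\omega .
\end{equation}
The function $F_\mu$ has period one in each coordinate, and $F_\mu(\bth)=F_\mu(\bth^\circ)$ by~\eqref{eq:gauge}. The next lemma bounds the effect of the fourth-order moments of the regressors, so that we need not discard them.

\begin{lemma}\label{lem:var}
For every delay pattern, the limit $\zeta_k$ exists and does not depend on the initial values. It satisfies $c\mu^2\leq\zeta_k\leq C\mu$ and
\begin{equation}\label{eq:var}
\mu^2J\leq\zeta_k\leq(1+C\mu)\mu^2J .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:var}.
\end{IEEEproof}

\subsection{Steady-state MSD}

By Lemma~\ref{lem:res}, the integrand of $J$ has a peak whenever the line $\omega\mapsto\omega\bt$ passes close to an integer point. We call these peaks resonances. They are indexed by the short vectors of
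\begin{equation}
\Lambda\triangleq\Big\{\bn-\frac{m(\bn)}{\Tb}\,\bt\;:\;\bn\in\Z^\beta\Big\}.
\end{equation}
This is the projection of $\Z^\beta$ along $\bt$ onto $\ker m$, and it is a lattice of rank $\beta-1$. By~\eqref{eq:pd}, $\sqrt q$ is a norm on $\ker m$.

\begin{theorem}[Steady-state MSD]\label{th:msd}
Let
\begin{equation}\label{eq:Z}
Z\triangleq\frac{\mu^2}{2\Tb}\sum_{\bxi\in\Lambda,\ q(\bxi)\leq1}\tr\Big(\big(\mu\bH+q(\bxi)\bI\big)^{-1}\bS\Big).
\end{equation}
For every delay pattern, every $\mu\leq\mu_0$ and every node $k$,
\begin{equation}\label{eq:main}
|\zeta_k-Z|\leq C\big(\mu\sqrt Z+\mu^2\big),\qquad \zeta_k\asymp Z+\mu^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:msd}.
\end{IEEEproof}

Thus $\zeta_k/Z\to1$ whenever $Z/\mu^2\to\infty$, however the delays vary with $\mu$. The dimension of the lattice does not depend on the delays, and the matrices $\bR_k$ need not commute. Isolating the term $\bxi=\Zero$ explains the gain observed in~\cite{hua}.

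\begin{corollary}\label{cor:first}
Uniformly over all delay patterns,
\begin{equation}\label{eq:first}
\zeta_k=\frac{\mu}{2\Tb}\tr(\bH^{-1}\bS)+O(\mu^{3/2}).
\end{equation}
In particular, there is $\mu_1>0$ such that $\zeta_k(\btau,\mu)<\zeta_k(\Zero,\mu)$ for all $\mu\leq\mu_1$, all $\btau\neq\Zero$ and all $k$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{ap:msd}.
\end{IEEEproof}

Once $\Tb$ exceeds $\mu^{-1/2}$, the remainder in~\eqref{eq:first} can be the larger term. Its size depends on the lattice of integer relations between the cycle times,
\begin{equation}
\mathcal L\triangleq\{\bn\in\Z^\beta:\bn^\top\bt=0\}.
\end{equation}
Let $\kappa_1\leq\dots\leq\kappa_{\beta-1}$ be its successive minima. That is, $\kappa_h$ is the least radius of a ball about the origin that contains $h$ linearly independent vectors of $\mathcal L$.

\begin{theorem}[Order of the MSD]\label{th:order}
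For every delay pattern, every $\mu\leq\mu_0$ and every node $k$,
\begin{equation}\label{eq:order}
\zeta_k\asymp\mu^2\sum_{i=1}^{\lfloor1/\mu\rfloor}\ \prod_{h=1}^{\beta-1}\Big(\frac1{\sqrt i}+\frac1{\kappa_h}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:order}.
\end{IEEEproof}

\subsection{Performance Limits}

We now ask which delays make~\eqref{eq:order} small. Let
\begin{equation}
\phi_1(\mu)\triangleq\mu^{3/2},\qquad
\phi_2(\mu)\triangleq\mu^2\log(1/\mu),\qquad
\phi_r(\mu)\triangleq\mu^2\quad(r\geq3).
\end{equation}
On a bidirectional network, fix a partition of the edges into $r$ nonempty classes, and let $\bchi_h\in\{0,1\}^{\mathcal E}$ indicate the links of class $h$. For an integer $L\geq1$, the \emph{random pattern} is $\btau=\sum_{h=1}^rL_h\bchi_h$, where $L_1,\dots,L_r$ are independent and uniform on $\{L,\dots,2L\}$. These delays are drawn once and then stay constant. We write $\E_{\btau}$ for the average over this draw.

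\begin{theorem}[One, two, or more delay values]\label{th:limits}
Let $r\geq1$.

(a) Every pattern with at most $r$ distinct nonzero delay values satisfies
\begin{equation}
\zeta_k\geq c\big(\mu/\Tb+\phi_r(\mu)\big).
\end{equation}

(b) On a bidirectional network with at least $r$ edges, the random pattern satisfies, for every $L\geq1$,
\begin{equation}
\E_{\btau}\zeta_k\leq C\big(\mu/L+\phi_r(\mu)\big).
\end{equation}

(c) In the setting of (b), let $r\geq3$ and $\bth_{\by}\triangleq y_0\One+\sum_hy_h\bchi_h$. Then
\begin{equation}\label{eq:ck}
b_k\triangleq\sum_\ell\tr(\bS_\ell)\int_{[0,1]^{r+1}}\Big|\big[(\bI-\bP(\bth_{\by}))^{-1}\bP(\bth_{\by})\big]_{k\ell}\Big|^2d\by
\end{equation}
is positive and finite, and
\begin{equation}\label{eq:two}
\zeta_k=(1+\varepsilon)\Big(\frac{\mu}{2\Tb}\tr(\bH^{-1}\bS)+b_k\mu^2\Big),
\end{equation}
where $\E_{\btau}|\varepsilon|\to0$ as $\mu\to0$ and $L\to\infty$, at any relative speed.
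\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:limits}.
\end{IEEEproof}

By (a) and (b), the random pattern is optimal on average, up to a constant factor, among all patterns with at most $r$ nonzero values and $\Gamma\leq2L$. Taking $L\geq1/\mu$ shows that, on these networks, the infimum of $\zeta_k$ over all patterns with at most $r$ nonzero values has order $\phi_r(\mu)$.

The following interpretation is not used in the proofs. A noise sample reaches node $k$ along many paths and is forgotten after about $1/\mu$ hops. Two copies of it add coherently only if they arrive together. With $r$ long unrelated delays, this requires the two paths to have the same number $i$ of hops and to use each class equally often. That is the return of an $r$-dimensional random walk to the origin, which has probability of order $i^{-r/2}$. Accordingly, $\phi_r(\mu)\asymp\mu^2\sum_{i\leq1/\mu}i^{-r/2}$.

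\section{Examples}\label{sec:examples}

In the first example, all links between distinct nodes have the same delay $L$. Let $\bchi$ indicate these links, so that $\btau=L\bchi$, and let $g$ be the greatest common divisor of the entries of $\bchi^\circ$. On a bidirectional network, $g=2$ if the graph without self-loops is bipartite, and $g=1$ otherwise.

\begin{corollary}[Equal delays]\label{cor:equal}
Uniformly in $L\geq0$,
\begin{equation}\label{eq:coth}
\zeta_k=\big(1+O(\mu^{1/4})\big)\frac{\mu}{2\Tb}\tr\big(\bb X\coth(\bb X)\,\bH^{-1}\bS\big),\qquad
\bb X\triangleq\pi g\Tb\Big(\frac{\mu\bH}{q(\bchi)}\Big)^{1/2}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{ap:equal}.
\end{IEEEproof}

As a check, take $N=2$, $M=1$, $a_{\ell k}=1/2$, $\gamma_k=1$, regressors $\pm1$ and noise variance $\sigma^2$. Then $\bH=1$, $\bS=\sigma^2/2$, $g=2$ and $q(\bchi)=\pi^2/2$. As $L\to\infty$, the main term of~\eqref{eq:coth} tends to $\sigma^2\mu^{3/2}/\sqrt2$. Grouping paths by their numbers of hops and of crossings gives directly
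\begin{equation}
\lim_{L\to\infty}\zeta_k=\sigma^2\mu^2\sum_{i\geq1}(1-\mu)^{2i-2}\binom{2i}{i}4^{-i},
\end{equation}
which is indeed asymptotic to $\sigma^2\mu^{3/2}/\sqrt2$ as $\mu\to0$.

In the second example, we compare networks at equal speed. Take a delay-free network with step-size $\mu'\to0$, and let the delays of the other network vary subject to $\Tb\mu'\to0$. By Theorem~\ref{th:rate}, the step-size $\mu=\Tb\mu'$ gives the delayed network asymptotically the same convergence rate in the mean. The price is the ratio
\begin{equation}
\mathrm{Loss}\triangleq\zeta_k(\btau,\Tb\mu')\big/\zeta_k(\Zero,\mu').
\end{equation}
Its denominator is asymptotic to $\frac12\mu'\tr(\bH^{-1}\bS)$. Lemma~\ref{lem:var}, Corollary~\ref{cor:equal} and Theorem~\ref{th:limits}(c) give, respectively,
\begin{align}
\text{any pattern:}\quad&\mathrm{Loss}\geq c\,\mu'\Tb^2,\\
\text{equal delays:}\quad&\mathrm{Loss}\asymp1+(\mu'\Tb^3)^{1/2},\\
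\text{random pattern, } r\geq3,\ L\to\infty\text{:}\quad&\mathrm{Loss}=(1+o(1))\Big(1+\frac{2b_k\,\mu'\Tb^2}{\tr(\bH^{-1}\bS)}\Big),
\end{align}
where the last relation holds in probability. The loss therefore stays bounded up to delays of order $(\mu')^{-1/3}$ when they are equal, and up to order $(\mu')^{-1/2}$ when they are random. With the given $\bA$, no pattern improves on the second order.

For instance, let all links between distinct nodes have delay $L=\lfloor(\mu')^{-2/5}\rfloor$, on a bidirectional network with at least three edges. The loss diverges like $(\mu')^{-1/10}$. Now let each edge hold its messages for an extra time, drawn once, independently and uniformly from $\{0,\dots,L\}$, and adjust $\mu$ to the new $\Tb$. No message arrives earlier than before, yet the loss tends to one in probability.

\section{Conclusion}\label{sec:conclusion}

For small step-sizes, the convergence rate in the mean of diffusion LMS depends on the delays, to first order, only through their weighted average. The steady-state MSD also depends on their integer relations. We determined its order for every constant delay pattern, and its leading constant whenever it is much larger than $\mu^2$. At order $\mu^2$, we found the constant for the random patterns of Theorem~\ref{th:limits}. We did not track how the error bounds depend on the network, and we did not treat time-varying delays.

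\appendices

\section{Proof of Lemma~\ref{lem:res}}\label{ap:res}

If $\mu>0$, then $\cP(\bth)\cD$ is a strict contraction for the norm $\max_k\|\by_k\|$ on block vectors, so $\cG_\mu(\bth)$ exists. Let $\mu=0$, and suppose that $\bP(\bth)\by=\by\neq\Zero$. Choose $k$ with $|y_k|$ maximal. Then $y_k$ is a convex combination of the numbers $e^{-2\pi\jj\theta_{\ell k}}y_\ell$, whose moduli are at most $|y_k|$, so they all equal $y_k$. By strong connectivity, these equalities hold on every link. The tree links show that $\by$ is constant. The other links then give $\bth\in\Z^\beta$, that is, $\bth=\Zero$, which is excluded.

The matrix $\bK$ is normal. By~\eqref{eq:pd}, its eigenvalues have moduli $\asymp\mu+q(\bth)+|m(\bth)|\asymp\Delta$. By continuity and compactness, it now suffices to prove~\eqref{eq:res} for small $\Delta$.

Write $m=m(\bth)$, and note that $\mu\leq\Delta$, $|m|\leq\Delta$ and $\|\bth\|\leq\Delta^{1/2}$. By~\eqref{eq:gauge}, $\bP(\bth)$ is similar to $e^{-2\pi\jj m}\bP(\widehat\bth)$ through a diagonal unitary matrix $\bb U=\bI+O(\Delta^{1/2})$, and $\bb U\otimes\bI$ commutes with $\cD$. Taylor expansion and~\eqref{eq:center} give
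\begin{equation}
\bP(\widehat\bth)=\bA^\top+O(\Delta^{1/2}),\quad
\bP(\widehat\bth)\One=\One+O(\Delta),\quad
\bp^\top\bP(\widehat\bth)\One=1-q(\bth)+O(\Delta^{3/2}).
\end{equation}
Split $\mathbb C^{MN}$ into the range of $\One\otimes\bI$ and the kernel of $\bp^\top\otimes\bI$. Since $(\bp^\top\otimes\bI)\cD(\One\otimes\bI)=\bI-\mu\bH$, in this splitting
\begin{equation}\label{eq:block}
\bI-e^{-2\pi\jj m}\cP(\widehat\bth)\cD=
\begin{bmatrix}\bK+O(\Delta^{3/2})&O(\Delta^{1/2})\\ O(\Delta)&\bb Q+O(\Delta^{1/2})\end{bmatrix}.
\end{equation}
Here $\bb Q$ is the restriction of $(\bI-\bA^\top)\otimes\bI$ to the kernel, and it is invertible. The Schur complement of the lower right block is $\bK+O(\Delta^{3/2})$. Hence the upper left block of the inverse is $\bK^{-1}+O(\Delta^{-1/2})$, and the other three blocks are $O(\Delta^{-1/2})$. In the original coordinates, the inverse is $\One\bp^\top\otimes\bK^{-1}+O(\Delta^{-1/2})$. Undoing the similarity and multiplying on the right by $\cP(\bth)=\bA^\top\otimes\bI+O(\Delta^{1/2})$ changes it by $O(\Delta^{-1/2})$. This proves~\eqref{eq:res}.

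\section{Proof of Theorem~\ref{th:rate}}\label{ap:rate}

An eigenvector of $\cB$ with eigenvalue $z\neq0$ corresponds to a solution of the mean recursion with $\E\tw_i=z^i\bw$, $\E\tpsi_i=z^{i-1}\cD\bw$ and $\bw\neq\Zero$. Thus $z$ is an eigenvalue if and only if
\begin{equation}\label{eq:char}
\bI-(\bP_z\otimes\bI)\cD,\qquad[\bP_z]_{k\ell}\triangleq a_{\ell k}z^{-1-\tau_{\ell k}},
\end{equation}
is singular. Let $\lambda=\lambda_{\min}(\bH)$, and consider $z=\exp(2\pi\jj\omega-\mu y/\Tb)$ with $\omega$ real and $|y|\leq2\lambda$. Let $\bth\in[-\frac12,\frac12]^\beta$ be congruent to $\omega\bt$ modulo $\Z^\beta$. Up to a diagonal unitary similarity, $\bP_z$ is $\bP(\bth)$ with its entries multiplied by
\begin{equation}
e^{\mu y(1+\tau_{\ell k})/\Tb}=1+\mu y(1+\tau_{\ell k})/\Tb+O(\mu^2).
\end{equation}
The vector $(\One+\btau)/\Tb$ is bounded, and its image under $m$ is one. The computation of~\eqref{eq:block} therefore applies to~\eqref{eq:char}, with $\bK-\mu y\bI$ in place of $\bK$. For small $\Delta$, the Schur complement is $\bK-\mu y\bI+O(\Delta^{3/2})$.

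Fix a small $\eta>0$, and first let $0\leq y\leq(1-\eta)\lambda$. The singular values of $\bK-\mu y\bI$ are at least $c\eta\Delta$. Hence~\eqref{eq:char} is invertible when $\Delta$ is below a threshold $\Delta_\eta$ that does not depend on the delays. If $\Delta\geq\Delta_\eta$ and $\mu\leq\Delta_\eta/2$, then $\bth$ is bounded away from zero, and $\bI-\cP(\bth)$ has a uniformly bounded inverse. Up to similarity, \eqref{eq:char} differs from this matrix by $O(\mu)$, so it is again invertible for small $\mu$. Since $\rho(\cB)<1$, we obtain $-\log\rho(\cB)\geq(1-\eta)\mu\lambda/\Tb$.

Next let $\omega=0$. The Schur complement is analytic in $y$ and equals $\mu(\bH-y\bI+O(\sqrt\mu))$. For small $\mu$, Rouch\'e's theorem gives a zero of its determinant in $|y-\lambda|<\eta\lambda$. Hence $-\log\rho(\cB)\leq(1+\eta)\mu\lambda/\Tb$. All thresholds on $\mu$ are independent of the delays.

\section{Proof of Lemma~\ref{lem:var}}\label{ap:var}

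For small $\mu_0$, we have $\E(\bI-\mu\gamma_k\bx_{k,i}\bx_{k,i}^\top)^2\leq(1-c\mu)\bI$. Independence and convexity give
\begin{equation}
\E\|\tpsi_{k,i}\|^2\leq(1-c\mu)\E\|\tw_{k,i-1}\|^2+\mu^2\tr(\bS_k),\qquad
\E\|\tw_{k,i}\|^2\leq\sum_\ell a_{\ell k}\E\|\tpsi_{\ell,i-\tau_{\ell k}}\|^2 .
\end{equation}
The second moments are therefore bounded, and $\limsup_i\max_k\E\|\tw_{k,i}\|^2\leq C\mu$. Without measurement noise, the same inequalities show that they tend to zero from every initial state. The matrix $\E\tw_i^e(\tw_i^e)^\top$ obeys a time-invariant affine recursion. Its linear part thus drives every positive semi-definite matrix to zero, so it is stable on symmetric matrices. Hence $\zeta_k$ exists, does not depend on the initial values, and is at most $C\mu$.

Given the data before time $i$, the vectors $\bb s_{1,i},\dots,\bb s_{N,i}$ are independent with zero mean. The inputs of~\eqref{eq:rec} are therefore uncorrelated over nodes and time. The two terms of~\eqref{eq:s} are also uncorrelated. Since $\bS_\ell>0$, for all large $i$,
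\begin{equation}
\bS_\ell\leq\E\,\bb s_{\ell,i}\bb s_{\ell,i}^\top\leq\bS_\ell+C\,\E\|\tw_{\ell,i-1}\|^2\bI\leq(1+C\mu)\bS_\ell .
\end{equation}
As a time-invariant system driven by these inputs, \eqref{eq:rec} is exponentially stable, because $\|\bI-\mu\gamma_\ell\bR_\ell\|<1$. Early inputs and initial values are thus forgotten. Summing over the impulse response and applying Parseval's identity gives~\eqref{eq:var}.

Finally, $\cG_\mu(\bth)(\bI-\cD\cP(\bth))=\cP(\bth)$. The second factor on the left is bounded, and the $k$th block row on the right has norm at least $a_{kk}$. Hence $F_\mu\geq c$ wherever it is defined, including for $\mu=0$. This gives $\zeta_k\geq c\mu^2$.

\section{Proof of Theorem~\ref{th:msd} and Corollary~\ref{cor:first}}\label{ap:msd}

\emph{Unfolding the frequency axis.} Let $\bu\triangleq\bt/\Tb$, so that $m(\bu)=1$ and $\|\bu\|\leq C$. Every $\bth\in\R^\beta$ is uniquely $\bxi+s\bu$ with $\bxi\in\ker m$ and $s=m(\bth)$, and
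\begin{equation}\label{eq:coords}
\|\bth\|\asymp\sqrt{q(\bxi)}+|s|.
\end{equation}
Define a measure $\nu$ on $\R^\beta$ by the first equality in
\begin{equation}\label{eq:unfold}
\int\varphi\,d\nu\triangleq\int_{-1/2}^{1/2}\sum_{\bn\in\Z^\beta}\varphi(\omega\bt+\bn)\,d\omega
=\frac1{\Tb}\sum_{\bxi\in\Lambda}\int_\R\varphi(\bxi+s\bu)\,ds,\qquad\varphi\geq0 .
\end{equation}
To prove the second equality, note that $\Z^\beta\cap\R\bt=\Z\bt$, since $\bt$ has an entry equal to one. The cosets of $\Z\bt$ thus correspond bijectively to the points of $\Lambda$. Summing over one coset extends the $\omega$-integral to $\R$, and we substitute $s=\omega\Tb+m(\bn)$.

Let $\Omega\triangleq[-\frac12,\frac12)^\beta$. Every integer translate of $\Omega$ has $\nu$-measure one, and $J=\int_\Omega F_\mu\,d\nu$. Define
\begin{equation}
\mathcal C_\epsilon\triangleq\{\bxi+s\bu:\bxi\in\ker m,\ q(\bxi)\leq\epsilon^2,\ |s|\leq\epsilon\},\qquad
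n_\Lambda(\epsilon)\triangleq\#\{\bxi\in\Lambda:q(\bxi)\leq\epsilon^2\}.
\end{equation}
By~\eqref{eq:coords}, $\mathbb B_{c\epsilon}\subset\mathcal C_\epsilon\subset\mathbb B_{C_0\epsilon}$ for a constant $C_0\geq1$. Put $\epsilon_0\triangleq1/(4C_0)$. By~\eqref{eq:unfold}, $\nu(\mathcal C_\epsilon)=2\epsilon\,n_\Lambda(\epsilon)/\Tb$. A bounded number of translates of $\Omega$ cover $\mathcal C_4$, so
\begin{equation}\label{eq:count}
n_\Lambda(4)\leq C\Tb .
\end{equation}

\emph{One resonance.} Let $\bth=\bxi+s\bu\in\Omega$. Then $\Delta\asymp\mu+q(\bxi)+|s|$ and $|q(\bth)-q(\bxi)|\leq C|s|\|\bth\|\leq C\Delta^{3/2}$. Replacing $q(\bth)$ by $q(\bxi)$ thus changes $\bK^{-1}$ by $O(\Delta^{-1/2})$. Lemma~\ref{lem:res} gives $F_\mu(\bth)\leq C\Delta^{-2}$ and
\begin{equation}\label{eq:peak}
F_\mu(\bxi+s\bu)=\tr\Big(\big[(\mu\bH+q(\bxi)\bI)^2+4\pi^2s^2\bI\big]^{-1}\bS\Big)+O\big((\mu+q(\bxi)+|s|)^{-3/2}\big).
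\end{equation}
We integrate using $\int_\R(a^2+4\pi^2s^2)^{-1}ds=1/(2a)$, in which the range $|s|>\epsilon_0$ contributes $O(1)$. For $q(\bxi)\leq\epsilon_0^2$, this yields
\begin{equation}\label{eq:line}
\int_{-\epsilon_0}^{\epsilon_0}F_\mu(\bxi+s\bu)\,ds=\frac12\tr\big((\mu\bH+q(\bxi)\bI)^{-1}\bS\big)+O\big((\mu+q(\bxi))^{-1/2}\big).
\end{equation}

\emph{Summation.} In this paragraph, sums run over $\bxi\in\Lambda$ with $q(\bxi)\leq1$. Let $Y\triangleq Z/\mu^2$, so that $Y\asymp\Tb^{-1}\sum(\mu+q(\bxi))^{-1}$. The set $\Omega\setminus\mathcal C_{\epsilon_0}$ contributes $O(1)$ to $J$, since $F_\mu$ is bounded there. By~\eqref{eq:count}, the terms with $q(\bxi)>\epsilon_0^2$ contribute $O(1)$ to $Y$. From~\eqref{eq:unfold}, \eqref{eq:line}, the Cauchy--Schwarz inequality and~\eqref{eq:count},
\begin{equation}
|J-Y|\leq C+\frac C{\Tb}\sum(\mu+q(\bxi))^{-1/2}
\leq C+C\Big(\frac{n_\Lambda(1)}{\Tb}\,Y\Big)^{1/2}\leq C\big(1+\sqrt Y\big).
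\end{equation}
Lemma~\ref{lem:var} gives $|\zeta_k-\mu^2J|\leq C\mu\zeta_k\leq C\mu^2$, which proves the first part of~\eqref{eq:main}. That part implies $Z/2-C\mu^2\leq\zeta_k\leq2Z+C\mu^2$. The second part follows because $\zeta_k\geq c\mu^2$.

For $0\leq q\leq1$, the number of integers $1\leq i\leq1/\mu$ with $q\leq1/i$ is $\asymp(\mu+q)^{-1}$. We can therefore also write
\begin{equation}\label{eq:layers}
\zeta_k\asymp\mu^2+\frac{\mu^2}{\Tb}\sum_{i=1}^{\lfloor1/\mu\rfloor}n_\Lambda(i^{-1/2}).
\end{equation}

\emph{Corollary~\ref{cor:first}.} Measure lengths in $\ker m$ by $\sqrt q$, and let $\epsilon\leq1$. If $n_\Lambda(\epsilon)>1$, a suitable multiple $\bxi'$ of a shortest nonzero vector of $\Lambda$ has length in $(2\epsilon,3\epsilon]$. The balls of radius $\epsilon$ about $i\bxi'$, for integers $0\leq i\leq1/\epsilon$, are disjoint and lie in the ball of radius $4$. Hence $n_\Lambda(\epsilon)\leq\epsilon\,n_\Lambda(4)$. In all cases, $n_\Lambda(\epsilon)-1\leq C\epsilon\Tb$.

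As in~\eqref{eq:layers}, the terms $\bxi\neq\Zero$ of $Z$ then add up to at most $C\mu^2\sum_{i\leq1/\mu}i^{-1/2}\leq C\mu^{3/2}$. In particular $Z\leq C\mu$, and~\eqref{eq:main} gives~\eqref{eq:first}. The last claim follows because $\btau\neq\Zero$ implies $\Tb\geq1+\min_{\mathcal E}p_ka_{\ell k}$.

\section{Proof of Theorem~\ref{th:order}}\label{ap:order}

We use three classical facts about a Euclidean lattice of rank $n$ with successive minima $\kappa_h$; see~\cite[Ch.~VIII]{cassels} and~\cite{henk}. The constants depend only on $n$.
\begin{enumerate}
\item Its covolume is $\asymp\prod_h\kappa_h$.
\item The successive minima of its dual lattice are $\asymp1/\kappa_n,\dots,1/\kappa_1$.
\item For every $\epsilon>0$, the number of its points in $\mathbb B_\epsilon$ is $\asymp\prod_h(1+\epsilon/\kappa_h)$.
\end{enumerate}

Number the coordinates so that $t_1=1$, and let $\bb e_h$ be the standard basis vectors. The vectors $\bb e_h-t_h\bb e_1$, $2\leq h\leq\beta$, form a basis of $\mathcal L$ with Gram determinant $\|\bt\|^2$. Hence $\prod_h\kappa_h\asymp\Tb$.

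Let $\bb\Pi$ be the orthogonal projection onto $\bt^\perp$. The vectors $\bb\Pi\bb e_h$, $h\geq2$, form the dual basis and generate $\bb\Pi\Z^\beta=\bb\Pi\Lambda$. Thus $\bb\Pi\Lambda$ is the dual of $\mathcal L$. For $\bxi\in\ker m$ we have $\bxi=\bb\Pi\bxi-m(\bb\Pi\bxi)\bu$, so $\|\bb\Pi\bxi\|\asymp\|\bxi\|\asymp\sqrt{q(\bxi)}$. Therefore
\begin{equation}
\frac{n_\Lambda(\epsilon)}{\Tb}\asymp\frac{\prod_h(1+\epsilon\kappa_h)}{\prod_h\kappa_h}=\prod_h\Big(\epsilon+\frac1{\kappa_h}\Big).
\end{equation}
Substitute this into~\eqref{eq:layers}. The term $i=1$ absorbs the separate term $\mu^2$, and~\eqref{eq:order} follows.

\section{Proof of Theorem~\ref{th:limits}}\label{ap:limits}

\emph{Part (a).} The vector $\One+\btau$ is a combination of $\One$ and at most $r$ indicator vectors. Hence $\bt$ lies in a rational subspace $W$ of dimension at most $r+1$, taken from a finite list that depends only on the graph. Since $W^\perp\cap\Z^\beta\subset\mathcal L$, all but at most $r$ of the $\kappa_h$ are bounded by a constant. The product in~\eqref{eq:order} is then at least $c\,i^{-r/2}$, so $\zeta_k\geq c\phi_r(\mu)$. The term $\bxi=\Zero$ in Theorem~\ref{th:msd} gives $\zeta_k\geq c\mu/\Tb$.

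\emph{Part (b).} Here $\|\bt\|\asymp\Tb\asymp L$ for every draw. By~\eqref{eq:layers}, it suffices to prove
\begin{equation}\label{eq:moment}
\E_{\btau}\frac{n_\Lambda(\epsilon)-1}{\Tb}\leq C\epsilon^r,\qquad0<\epsilon\leq1 .
\end{equation}
For $\epsilon>\epsilon_0$, this follows from~\eqref{eq:count}. Otherwise let $\delta=C_0\epsilon\leq1/4$. Apply~\eqref{eq:unfold} to the indicator of $\mathcal C_\epsilon$, omitting the coset $\Z\bt$. It shows that $2\epsilon(n_\Lambda(\epsilon)-1)/\Tb$ is at most the Lebesgue measure of
\begin{equation}
\big\{\omega\in[-\tfrac12,\tfrac12]:\ \|\omega\bt+\bn\|\leq\delta\text{ for some }\bn\in\Z^\beta\setminus\{\Zero\}\big\},
\end{equation}
because each $\omega$ admits at most one such $\bn$. Every $\omega$ in this set has three properties:
\begin{enumerate}
\item $|\omega|\leq\delta$, by considering a self-loop entry.
\item $|\omega|\geq c/L$, because $\|\omega\bt\|\geq1-\delta$.
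\item For each $h$, the number $2\omega(1+L_h)$ is within $2\delta$ of an integer. This follows by adding the two entries of an edge of class $h$.
\end{enumerate}
Fix $\omega$ with $c/L\leq|\omega|\leq\delta$. As $L_h$ runs from $L$ to $2L$, the number $2\omega(1+L_h)$ moves in steps of size $2|\omega|$. It comes within $2\delta$ of at most $2|\omega|L+2$ integers, and does so at most $2\delta/|\omega|+1$ times for each. The product of these bounds is at most $C\delta L$. By independence, the third property has probability at most $(C\delta)^r$. Integrating over $|\omega|\leq\delta$ and dividing by $2\epsilon$ proves~\eqref{eq:moment}.

\emph{Part (c).} The function $F_0(\bth_{\by})$ is defined whenever $y_0\notin\Z$, and $b_k=\int F_0(\bth_{\by})\,d\by\geq c$. Fix a small $\delta>0$. On $\R^\beta$, define the continuous periodic cutoff
\begin{equation}
\eta_\delta(\bth)\triangleq\min\big\{1,\max\{0,\ 2\,\mathrm{dist}(\bth,\Z^\beta)/\delta-1\}\big\}.
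\end{equation}
Split $J=J'+J''$ by inserting $\eta_\delta$ and $1-\eta_\delta$, respectively, in the integral~\eqref{eq:F}.

Consider $J'$ first. By Lemma~\ref{lem:res} and compactness, $\eta_\delta F_\mu$ converges uniformly to the continuous function $\eta_\delta F_0$ as $\mu\to0$. Moreover, $\omega\bt=\bth_{\by}^\circ$ for $\by=\omega(1,L_1,\dots,L_r)$. For every continuous function $\varphi$ on $\R^{r+1}/\Z^{r+1}$,
\begin{equation}
\E_{\btau}\Big|\int_{-1/2}^{1/2}\varphi\big(\omega(1,L_1,\dots,L_r)\big)d\omega-\int\varphi(\by)\,d\by\Big|\to0\quad\text{as }L\to\infty .
\end{equation}
Indeed, for a nonconstant character with frequencies $n_0,\dots,n_r$, the left side is the probability that $n_0+\sum_hn_hL_h=0$. This is at most $1/(L+1)$. The general case follows by uniform approximation. Hence, as $\mu\to0$ and $L\to\infty$,
\begin{equation}\label{eq:far}
\E_{\btau}|J'-b_k^\delta|\to0,\qquad b_k^\delta\triangleq\int(\eta_\delta F_0)(\bth_{\by}^\circ)\,d\by .
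\end{equation}
Taking $L\geq1/\mu$ and using (b) and~\eqref{eq:var}, we get $b_k^\delta\leq C$ with $C$ independent of $\delta$. By monotone convergence, $b_k^\delta\uparrow b_k<\infty$ as $\delta\downarrow0$.

We evaluate $J''=\int_{\mathbb B_\delta}(1-\eta_\delta)F_\mu\,d\nu$ by~\eqref{eq:unfold}. On the line $\bxi=\Zero$, the weight $1-\eta_\delta$ equals one for $|s|\leq c\delta$. By~\eqref{eq:peak}, this line contributes
\begin{equation}
\frac{\tr(\bH^{-1}\bS)}{2\mu\Tb}+O\Big(\frac{\mu^{-1/2}+\delta^{-1}}{L}\Big).
\end{equation}
Any other line that meets $\mathbb B_\delta$ has $0<q(\bxi)\leq C\delta^2$. Since $F_\mu\leq C\Delta^{-2}$, it contributes at most $C/(\Tb q(\bxi))$. By~\eqref{eq:moment}, the lines with $\epsilon/2<\sqrt{q(\bxi)}\leq\epsilon$ contribute at most $C\epsilon^{r-2}$ on average. Since $r\geq3$, the sum over dyadic $\epsilon\leq C\delta$ is at most $C\delta$. Altogether,
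\begin{equation}
\E_{\btau}\Big|J-\frac{\tr(\bH^{-1}\bS)}{2\mu\Tb}-b_k\Big|
\leq\E_{\btau}|J'-b_k^\delta|+(b_k-b_k^\delta)+C\delta+\frac{C}{\mu L}\Big(\sqrt\mu+\frac\mu\delta\Big).
\end{equation}
Divide by $1+1/(\mu L)$, let $\mu\to0$ and $L\to\infty$, and then let $\delta\to0$. By~\eqref{eq:far}, the quotient tends to zero. For every draw, $\tr(\bH^{-1}\bS)/(2\mu\Tb)+b_k\asymp1+1/(\mu L)$. Together with~\eqref{eq:var}, this proves~\eqref{eq:two}.

\section{Proof of Corollary~\ref{cor:equal}}\label{ap:equal}

Let $\alpha\triangleq m(\bchi)>0$, so that $\Tb=1+\alpha L$. The vector $\bchi^\circ-\alpha\One^\circ$ lies in $\ker m$ and has nonzero self-loop entries. Hence $q(\bchi)>0$.

The vector $\bt=\One^\circ+L\bchi^\circ$ lies in the fixed rational plane $W$ spanned by $\One^\circ$ and $\bchi^\circ$. Integer vectors outside $W$ are at distance at least $c$ from $W$, and so are their projections along $\bt$. By~\eqref{eq:count}, they contribute $O(\mu^2)$ to $Z$.

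By considering a self-loop entry, we see that the integer vectors in $W$ are the integer combinations of $\bt$ and $\bchi^\circ/g$. They project to
\begin{equation}
\bxi_i=\frac{i}{g\Tb}(\bchi^\circ-\alpha\One^\circ),\qquad q(\bxi_i)=\frac{q(\bchi)\,i^2}{g^2\Tb^2},\qquad i\in\Z .
\end{equation}
Including the terms with $q(\bxi_i)>1$ in~\eqref{eq:Z} adds at most $C\mu^2\Tb\sum_{i>c\Tb}i^{-2}=O(\mu^2)$. Now apply the identity
\begin{equation}
\sum_{i\in\Z}\frac1{a+bi^2}=\frac{x\coth x}{a},\qquad x=\pi\sqrt{a/b},
\end{equation}
to each eigenvalue $a$ of $\mu\bH$. It gives $Z=Z'+O(\mu^2)$, where $Z'$ is the main term of~\eqref{eq:coth}. Since $x\coth x\asymp1+x$, we have $Z'\asymp\mu/\Tb+\mu^{3/2}$. By~\eqref{eq:main}, the relative error is $O(\mu/\sqrt{Z'})=O(\mu^{1/4})$.

\end{document}
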